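\documentclass[letterpaper,12pt,hidelinks]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic,hyperref}
\usepackage[margin=1in]{geometry}
\newcommand{\M}{\bm{M}}
\newcommand{\R}{\bm{R}}
\newcommand{\bH}{\bm{H}}
\newcommand{\D}{\bm{D}}
\newcommand{\x}{\bm{x}}
\newcommand{\tx}{\tilde{\bm{x}}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\bc}{\bm{c}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\dc}{\mathrm{DC}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{{\bf Remark}}

\begin{document}
\title{Sharp Efficiency Bounds for Divide-and-Conquer\\
Information-Based Optimal Subdata Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
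Divide-and-conquer information-based optimal subdata selection (IBOSS) splits a
regression data set with $p$ covariates at random into $B$ blocks and keeps $k$
extreme data points in total. The existing theory bounds the order of the
resulting variances under tail and eigenvalue conditions. This paper compares
the whole information matrix with that of the original IBOSS algorithm, for
arbitrary covariates. When $k/B\to\infty$, we find the exact worst-case
efficiency in terms of subdata size. It equals one if and only if
$B=o\{k/(p\log 2p)\}$. At equal subdata sizes and for well-conditioned subdata,
the two covariance matrices are asymptotically equivalent if $B=o(k/p^5)$, and
this order is sharp. The known variance rate of the original algorithm is
retained for every feasible $B$. When $B$ is proportional to $k$ and the
covariate tails are regular and asymptotically independent, we obtain the
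limiting variance ratio in closed form. Its smallest possible value is
$0.8856\ldots$, the minimum of the gamma function.
\end{abstract}

\section{Introduction}

Data sets that exceed the available memory or computing time are usually handled
in one of two ways. One can cut the data into blocks and merge the results from
the blocks, or one can keep a small informative subset and discard the rest.

For the first approach, a central question is how many blocks can be used before
efficiency is lost \citep{LinXie2011,Shang2017,Battey2018}. For the second,
\citet{WYS2019} proposed information-based optimal subdata selection (IBOSS).
From $N$ data points with $p$ covariates, it keeps $r$ points from each tail of
each covariate, for a total of $k=2pr$. \citet{PW2021} studied its limiting
information matrix when $k$ is proportional to $N$ and proposed a sequential
alternative. Other selection rules include orthogonal subsampling
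\citep{OSS2021} and the nearly optimal algorithm of \citet{Yang2026}, which uses
IBOSS as its first step.

\citet{Wang2019} joined the two approaches by running IBOSS within each of $B$
blocks. Theorem 3 of that paper states that, for a random partition, the
variance of the $j$-th slope estimator is
\begin{equation}\label{eq:old}
  O_P\left\{\frac{p}{k(z_{(N)j}-z_{(1)j})^2}\right\},
\end{equation}
where $z_{(1)j}\le\dots\le z_{(N)j}$ are the ordered values of the $j$-th
covariate. It assumes that the covariate distributions are in an extreme value
domain of attraction, that the subdata correlation matrix is well conditioned,
and that $r$ and $B$ satisfy growth conditions. For normal tails these
conditions mean $B\le r=N^{o(1)}$, and for polynomial tails they allow only
fixed $r$ and $B$. Since \eqref{eq:old} is an order bound, it does not say how
much efficiency is lost. The possible loss remains a concern in recent work
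\citep[Appendix E.3]{MVRS2026}, and we know of no sharper guarantee for the
algorithm.

This paper quantifies the loss. We first extend \eqref{eq:old} to all covariates
and all feasible $k$ and $B$. We then compare the divide-and-conquer and
original information matrices directly. The main result, Theorem~\ref{thm:sharp},
gives the exact worst-case efficiency and the sharp number of blocks, with no
distributional or eigenvalue assumption. We also find the sharp number of blocks
for equivalence at equal subdata sizes, and the exact loss in regular models when
each block supplies only a fixed number of points.

For a single tail of a single covariate, the algorithm is a bucketed approximate
top-$k$ search. The expected fraction of extreme points that such a search
recovers was analyzed by \citet{Chern2022}, \citet{Key2024} and
\citet{Samaga2025}, and we use their idea of counting the overflow of each
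bucket. Guarantees for arbitrary data under a random partition are also the
subject of randomized composable core-sets \citep{MZ2015}. Two further issues
arise for IBOSS. Its $2p$ tails compete for the same points, as in a
lexicographic choice rule \citep{Dogan2019}, so overflow in one tail can displace
points from later tails. Also, recovering most of the points need not recover
most of the information.

Section~\ref{sec:frame} sets up the model and the IBOSS algorithm.
Section~\ref{sec:dc} states the results, and Section~\ref{sec:num} evaluates them
numerically. Section~\ref{sec:conc} contains concluding remarks, and
Section~\ref{sec:proofs} contains the proofs.

\section{IBOSS framework and algorithm}\label{sec:frame}

The full data follow the linear model
\begin{equation*}
  y_i=\beta_0+\sum_{j=1}^p z_{ij}\beta_j+\varepsilon_i,\qquad i=1,\dots,N.
\end{equation*}
Given the covariate matrix $\cz=(z_{ij})$, the errors are uncorrelated with mean
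zero and variance $\sigma^2$. Write $\z_i=(z_{i1},\dots,z_{ip})\tp$ and
$\x_i=(1,\z_i\tp)\tp$, and number the coordinates of $\x_i$ from $0$ to $p$.

A set $\cs$ of rows chosen without using the responses has information matrix
$\M=\sum_{i\in\cs}\x_i\x_i\tp$. If $\M$ is nonsingular, the least squares
estimator based on $\cs$ has conditional covariance matrix $\sigma^2\M^{-1}$. The
conditional variance of the estimator of $\beta_j$ is
\begin{equation}\label{eq:V}
  V_j(\M)=\sigma^2/\phi_j(\M),\qquad
  \phi_j(\M)=\min\{\bc\tp\M\bc: c_j=1\},
\end{equation}
which is infinite when $\beta_j$ is not estimable. We write $\succeq$ for the
Loewner order and $\|\cdot\|$ for the Euclidean and spectral norms.

Define $2p$ orders on the rows. Order $2j-1$ sorts them by increasing $z_{ij}$,
with ties sorted by increasing $i$, and order $2j$ is its reverse.
Algorithm~\ref{alg:1} is the procedure of \citet{WYS2019} with this rule for
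ties.

\begin{algorithm}[ht]
\caption{IBOSS with quota $s$}\label{alg:1}
\begin{algorithmic}
\STATE {\bf Input:} a set of at least $2ps$ rows
\FOR{$t=1,\dots,2p$}
\STATE Step $t$: among the rows not yet taken, take the first $s$ in order $t$
\ENDFOR
\RETURN the $2ps$ rows taken
\end{algorithmic}
\end{algorithm}

The output always contains the first $s$ input rows in each order $t$, because
those not taken earlier are taken at step $t$. We denote the output on the full
data by $\cs_s$, its information matrix by $\M_s$, and the sample correlation
matrix of its covariates by $\R_s$. If a covariate is constant on a subset, the
smallest eigenvalue of the correlation matrix is defined to be zero. An upper
bound with a zero denominator is read as $\infty$.

\section{Divide-and-conquer IBOSS algorithm}\label{sec:dc}

Let $k=2pr\le N$ and $B\ge2$. As in \citet{Wang2019}, we assume that $m=r/B$ and
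$n=N/B$ are integers; they are denoted there by $r_B$ and $n_B$. The largest
feasible number of blocks is $B=r$, for which $m=1$.

\begin{algorithm}[ht]
\caption{Divide-and-conquer IBOSS \citep{Wang2019}}\label{alg:2}
\begin{algorithmic}
\STATE {\bf Input:} the full data, the subdata size $k$, the number of blocks $B$
\STATE Split the rows into $B$ blocks of size $n$, uniformly at random and
independently of the data
\STATE Run Algorithm~\ref{alg:1} with quota $m=k/(2pB)$ on each block
\RETURN the union $\cs_\dc$ of the $B$ outputs
\end{algorithmic}
\end{algorithm}

Let $\M_\dc$ and $\R_\dc$ be the information and correlation matrices of
$\cs_\dc$. Unless stated otherwise, $\cz$ is an arbitrary fixed matrix and
probabilities refer to the partition. The guarantees then hold for random
covariates by conditioning, even when the rows are dependent.

\subsection{Finite sample properties}

We begin with the variance rate. Let $w_{lj}=z_{(N-l+1)j}-z_{(l)j}$ be the $l$-th
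quasi-range of the $j$-th covariate in the full data.

\begin{theorem}\label{thm:rate}
For each $j=1,\dots,p$, with probability at least $1-80/r^2$,
\begin{equation}\label{eq:rate}
  V_j(\M_\dc)\le\frac{8\sigma^2}{\lambda_{\min}(\R_\dc)\sum_{l=1}^r w_{lj}^2}.
\end{equation}
With $2B$ in place of $8$, the inequality holds for every partition.
Consequently, for any random covariates and any sequence of $(N,p,k,B)$ such that
$1/\lambda_{\min}(\R_\dc)=O_P(1)$,
\begin{equation}\label{eq:rate2}
  V_j(\M_\dc)=O_P\left\{\frac{p}{k(z_{(N-r+1)j}-z_{(r)j})^2}\right\}.
\end{equation}
\end{theorem}

\begin{remark}
The rate \eqref{eq:rate2} is the one given for the undivided algorithm in
Theorem 5 of \citet{WYS2019}. It implies \eqref{eq:old} whenever
$w_{1j}/w_{rj}=O_P(1)$. The conditions on $r$ in the five cases of Theorem 3 of
\citet{Wang2019} are those under which \citet{WYS2019} pass from $w_{rj}$ to
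$w_{1j}$ in this way. Thus Theorem~\ref{thm:rate} contains that result.
\end{remark}

Next we remove the eigenvalue condition and the constant factor. For
$1/B\le a\le1$, with $0\log0=0$, let
\begin{equation*}
  I_B(a)=-\log a+(aB-1)\log\frac{aB-1}{aB-a},
  \qquad I_\infty(a)=a-1-\log a.
\end{equation*}
Then $I_B\to I_\infty$ locally uniformly on $(0,1]$ as $B\to\infty$. Since
$I_B'(a)=B\log\{(aB-1)/(aB-a)\}\le-(1-a)/a$, the function $I_B$ decreases
strictly from $\log B$ to $0$, and $I_B(a)\ge I_\infty(a)\ge(1-a)^2/2$.

\begin{theorem}\label{thm:loewner}
If $s\le m$, then $\cs_s\subseteq\cs_\dc$ for every partition. If $m<s\le r$, let
$q=\exp\{-mI_B(s/r)\}$. Then $\Prb(i\notin\cs_\dc)\le q(1+q)^{2p-1}$ for every
$i\in\cs_s$, and for every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:loewner}
  \Prb\{\M_\dc\succeq(1-\epsilon)\M_s\}
  \ge1-\frac{(p+1)\,q\,(1+q)^{2p-1}}{\epsilon}.
\end{equation}
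\end{theorem}

On the event in \eqref{eq:loewner}, every linear function of the parameters that
is estimable from $\cs_s$ is estimable from $\cs_\dc$, with variance at most
$(1-\epsilon)^{-1}$ times as large. For $\alpha\in(0,1)$, the event has
probability at least $1-\alpha$ if
\begin{equation*}
  \frac sr\le1-\left(\frac{2}{m}\log\frac{4p}{\epsilon\alpha}\right)^{1/2},
\end{equation*}
because then $q\le\epsilon\alpha/(4p)$. This condition involves neither $\cz$
nor $N$.

Theorem~\ref{thm:loewner} compares Algorithm~\ref{alg:2} with a slightly smaller
IBOSS subdata set. The next result is a two-sided comparison at the same size
$k$.

\begin{theorem}\label{thm:equal}
Suppose that $\lambda=\lambda_{\min}(\R_r)>0$, and let
$\Delta=\|\M_r^{-1/2}\M_\dc\M_r^{-1/2}-\bm I\|$. Then
\begin{equation}\label{eq:equal}
  \Exp\Delta\le\frac{7p^2}{\lambda\sqrt m}
  =\frac7\lambda\left(\frac{2p^5B}{k}\right)^{1/2}.
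\end{equation}
Conversely, there is an absolute constant $m_0$ with the following property. If
$p$ is a multiple of $4$, $m\ge\max(m_0,p^2)$ and $B\ge2$, then for some $N$ and
$\cz$ we have $\lambda\ge8/9$ and $\Exp\Delta\ge\min(1,p^2/\sqrt m)/500$.
\end{theorem}

When $\Delta<1$, the covariance matrix from Algorithm~\ref{alg:2} lies between
$(1+\Delta)^{-1}$ and $(1-\Delta)^{-1}$ times that from the original algorithm.
If $\lambda$ is bounded away from zero and $B=o(k/p^5)$, all variance ratios
therefore tend to one in probability. The eigenvalue condition here concerns
only the original algorithm.

\subsection{Asymptotic properties}

Efficiency is classically measured by a ratio of sample sizes. We ask for the
largest fraction $a$ such that Algorithm~\ref{alg:2} with $k$ points is
guaranteed to match the original algorithm with $ak$ points. For
$B_0\in\{2,3,\dots,\infty\}$ and $\theta\in[0,\infty]$, define
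$a^*=a^*(\theta,B_0)\in[1/B_0,1]$ by
\begin{equation*}
  I_{B_0}(a^*)=\theta\quad\text{if }\theta<\log B_0,
  \qquad a^*=1/B_0\quad\text{otherwise},
\end{equation*}
where $1/\infty=0$.

\begin{theorem}\label{thm:sharp}
Consider a sequence of $(p,k,B)$ and of integers $s$ such that $k/B\to\infty$,
$B\to B_0$, $\log(2p)/m\to\theta$ and $s/r\to a\in(0,1)$.
\begin{enumerate}
\item[(a)] If $a<a^*$, then for every $\epsilon\in(0,1)$,
\begin{equation*}
  \inf_{N,\cz}\Prb\{\M_\dc\succeq(1-\epsilon)\M_s\}\to1.
\end{equation*}
\item[(b)] If $a>a^*$, then there is a sequence of covariate matrices with
$\R_s=\R_r=\bm I$ for which $V_p(\M_\dc)/V_p(\M_s)\to\infty$ in probability.
\end{enumerate}
Thus the worst-case efficiency is exactly $a^*$. It equals one if and only if
\begin{equation*}
  B=o\left\{\frac{k}{p\log(2p)}\right\}.
\end{equation*}
\end{theorem}

\begin{remark}
In part (b) the original subdata are exactly orthogonal, so a lower bound on
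$\lambda_{\min}(\R_r)$ would not move the threshold. When $B_0$ is finite and
$\theta\ge\log B_0$, a random partition guarantees no more than the fraction
$1/B_0$ that Theorem~\ref{thm:loewner} gives for every partition.
\end{remark}

It remains to study fixed $p$ and $m$, so that $B$ is proportional to $k$. Let
the $\z_i$ be independent copies of a vector $\z$ with continuous marginal
distribution functions $F_j$, and let $\x=(1,\z\tp)\tp$. Put
$U_{2j-1}=F_j(z_j)$ and $U_{2j}=1-F_j(z_j)$. Let $d_j(v)$ be the
$(1-v)$-quantile of $|z_j|$ and $\D(v)=\mathrm{diag}\{1,d_1(v),\dots,d_p(v)\}$.
We use the following conditions as $v\downarrow0$.
\begin{enumerate}
\item[(C1)] $d_j(uv)/d_j(v)\to u^{-\gamma_j}$ for all $u>0$, where
$0\le\gamma_j<1/2$. We set $\gamma_0=0$.
\item[(C2)] $\Prb(U_t\le v,\,U_{t'}\le v)=o(v)$ for $t\ne t'$.
\item[(C3)] $\bH(v)=\sum_{t=1}^{2p}\Exp\{\D(v)^{-1}\x\x\tp\D(v)^{-1}\mid U_t\le v\}$
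converges to a positive definite matrix $\bH$.
\end{enumerate}
Define
\begin{equation*}
  \psi_m(\rho)=\frac{\Gamma(m+\rho)}{\Gamma(m)\,m^\rho},\qquad
  \bH_m=\big(\psi_m(1-\gamma_j-\gamma_l)H_{jl}\big)_{j,l=0}^p.
\end{equation*}

\begin{theorem}\label{thm:gamma}
Assume (C1)--(C3), with $p$ fixed, $r\to\infty$ and $r/N\to0$. If $m$ is fixed,
then for each $j$, in probability,
\begin{equation}\label{eq:gamma}
  \frac{V_j(\M_r)}{V_j(\M_\dc)}\to\frac{(\bH^{-1})_{jj}}{(\bH_m^{-1})_{jj}}
  \ge\psi_m(1-2\gamma_j)\ge\min_{x>0}\Gamma(x)=0.8856\ldots
\end{equation}
The first inequality is an equality if $\bH$ is diagonal. For an arbitrary
sequence of feasible $B$, the ratio is at least $0.8856-o_P(1)$, and it tends to
one in probability if $m\to\infty$ or if $\gamma_1=\dots=\gamma_p=0$.
\end{theorem}

\begin{remark}
Condition (C1) bounds a conditional moment of $\D(v)^{-1}\x$ of order larger
than two; see \eqref{eq:kar}. Hence (C3) can be checked from the conditional
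limit in distribution of this vector. For normal and lognormal covariates whose
underlying correlation matrix $\bm P$ is nonsingular, (C2) is classical
\citep{Sibuya1960} and all $\gamma_j$ are zero. In the normal case, the scaled
covariates in the two tails of $z_j$ tend to $\pm\bm P\e_j$, where $\e_j$ is the
$j$-th unit vector, so $\bH=\mathrm{diag}(2p,2\bm P^2)$. In the lognormal case
they tend to $\bm0$ and $\e_j$, and $\bH$ is again positive definite. In both
models the limiting efficiency is one for every feasible $B$.
\end{remark}

\begin{remark}
For independent $t_\nu$ covariates with $\nu>2$, we have $\gamma_j=1/\nu$, and
$\bH$ is diagonal with $H_{00}=2p$ and $H_{jj}=2^{1-2/\nu}/(1-2/\nu)$. The limit
for each slope is $\psi_m(1-2/\nu)<1$. So for fixed $p$ the condition $B=o(k)$
from Theorem~\ref{thm:equal} is necessary even in this simple model. The constant
$0.8856\ldots$ is attained at $m=1$ and $\nu\approx3.71$.
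\end{remark}

\section{Numerical illustrations}\label{sec:num}

The numbers in this section are evaluations of the formulas above, not
simulation results. Table~\ref{tab:1} gives the limit in \eqref{eq:gamma}. Its
first row is consistent with the absence of a clear trend in $B$ that
\citet{Wang2019} reported for normal and lognormal covariates. In the other rows,
five points per tail in each block already keep the loss below $3\%$.

\begin{table}[ht]
\centering
\caption{Limit of $V_j(\M_r)/V_j(\M_\dc)$ for a slope, where $m=k/(2pB)$.}
\label{tab:1}
\begin{tabular}{|l|cccc|}\hline
Covariates & $m=1$ & $m=2$ & $m=5$ & $m=10$\\\hline
Normal or lognormal & 1 & 1 & 1 & 1\\
Independent $t_8$ & 0.919 & 0.956 & 0.982 & 0.991\\
Independent $t_4$ & 0.886 & 0.940 & 0.975 & 0.988\\
Independent $t_3$ & 0.893 & 0.945 & 0.978 & 0.989\\\hline
\end{tabular}
\end{table}

Protection against all covariate matrices needs larger $m$. The worst-case
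efficiency $a^*(\theta,\infty)$ is $0.865$, $0.617$ and $0.159$ for
$\theta=0.01$, $0.1$ and $1$. For a finite sample example, take $p=50$, $m=1000$
and $s=0.8r$. Theorem~\ref{thm:loewner} gives $\M_\dc\succeq0.999\,\M_s$ with
probability above $1-10^{-5}$, for all $N$, $B$ and $\cz$.

\section{Concluding remarks}\label{sec:conc}

The cost of dividing the data is governed by $m$, the number of points taken
from each tail of each block. In the worst case, full efficiency in terms of
subdata size corresponds to $m\gg\log(2p)$, and equivalence at equal sizes for
well-conditioned subdata corresponds to $m\gg p^4$. The rate \eqref{eq:rate2}
holds even for $m=1$.

\citet{Wang2019} raised the possibility of a nontrivial optimal number of blocks.
For the models in Table~\ref{tab:1}, with $k\to\infty$ and $k/N\to0$, no choice
of $B$ improves on the undivided algorithm to first order. We have not determined
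the limiting efficiency for fixed $m$ under tail dependence, as for the
multivariate $t$ distribution. Theorems~\ref{thm:rate}--\ref{thm:sharp} do apply
to such covariates.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Run Algorithm~\ref{alg:1} with quota $s$ on the full data, and let $A_t$ be the
set taken at step $t$. Let $c_{bt}$ be the number of rows of $A_t$ in block $b$,
and let $O_{bt}=\sum_{u\le t}(c_{bu}-m)_+$, with $O_{b0}=0$.

\begin{lemma}\label{lem:over}
For every partition, block $b$ contains at most $O_{b,2p}$ rows of
$\cs_s\setminus\cs_\dc$. If it contains a row of $A_t\setminus\cs_\dc$, then
$O_{b,t-1}+c_{bt}\ge m+1$.
\end{lemma}

\begin{proof}
Any row that precedes a member of $A_t$ in order $t$ belongs to
$A_1\cup\dots\cup A_t$. In the run on block $b$, let $L_t$ be the number of rows
of this union that lie in the block and are untaken after step $t$, with $L_0=0$.
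Just before step $t$, at most $L_{t-1}+c_{bt}$ of these rows are untaken. If no
row of $A_t$ in the block is untaken after step $t$, then $L_t\le L_{t-1}$.
Otherwise all $m$ rows taken at step $t$ precede a member of $A_t$, so they belong
to the union and
\begin{equation*}
  1\le L_t\le L_{t-1}+c_{bt}-m.
\end{equation*}
By induction $L_t\le O_{bt}$, and both claims follow.
\end{proof}

The two lower bounds use the following padding. Given a finite list of rows, we
place $N'$ zero rows before it and $N'$ zero rows after it, choosing $N'$ so that
$B$ divides $N$. Suppose that a block receives at least $2pm$ zero rows from each
end. By the rule for ties, a step for the lower (upper) tail of covariate $j$ then
takes only zero rows and rows with $z_{ij}<0$ ($z_{ij}>0$). As $N'\to\infty$,
this happens in all blocks with probability tending to one, and the same property
holds for the run on the full data. Moreover, the block labels of any fixed
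finite set of rows converge in total variation to independent uniform labels. The
ties in these examples are inessential: adding $\eta i$ to every $z_{ij}$, for a
sufficiently small $\eta>0$, removes them without changing any order.

\subsection{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
Fix one of the two orders of covariate $j$. Call a row leading if it is among the
first $m$ rows of its block in this order. Leading rows belong to $\cs_\dc$. For
$l\le r$, let $Y_l$ be the number of leading rows among the first $l$ rows of the
full data. For every partition, $Y_l\ge\min(l,m)\ge l/B$.

Reveal the block labels one row at a time in this order, and call a block full
once it has received $m$ rows. A row fails to be leading exactly when it falls in
a full block. While fewer than $l/4$ leading rows have appeared, fewer than
$l/(4m)$ blocks are full. Each full block has fewer vacant places than each block
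that is not full, so the next row fails with conditional probability at most
$l/(4mB)=l/(4r)$. If $Y_l<l/4$, then more than $3l/4$ of the first $l$ rows fail
in this situation. A union bound over the set of failing rows gives
\begin{equation*}
  \Prb(Y_l<l/4)\le2^l\{l/(4r)\}^{3l/4}=2^{-l/2}(l/r)^{3l/4}.
\end{equation*}
The event is empty for $l\le4$. Hence the probability that it occurs for some
$l\le r$ is at most $r^{-2}\sum_{l\ge5}l^22^{-l/2}<40/r^2$.

Suppose now that $Y_l\ge l/K$ for all $l\le r$ in both orders, where $K$ is an
integer. We have shown this for $K=B$ always, and for $K=4$ with probability at
least $1-80/r^2$. For $1\le i\le\lceil r/K\rceil$, put $l_i=K(i-1)+1\le r$. Then
$Y_{l_i}\ge i$, so the $i$-th largest and $i$-th smallest values of covariate $j$
in $\cs_\dc$ differ by at least $w_{l_ij}$. Let $Q_j$ be the centered sum of
squares of this covariate over $\cs_\dc$. Since
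$(x-c)^2+(y-c)^2\ge(x-y)^2/2$, and $w_{lj}$ is nonnegative and nonincreasing for
$l\le r$,
\begin{equation*}
  Q_j\ge\frac12\sum_{i=1}^{\lceil r/K\rceil}w_{l_ij}^2
  \ge\frac1{2K}\sum_{l=1}^rw_{lj}^2.
\end{equation*}
Minimizing first over $c_0$ in \eqref{eq:V} shows that
$\phi_j(\M_\dc)\ge\lambda_{\min}(\R_\dc)Q_j$. This proves both forms of
\eqref{eq:rate}.

For \eqref{eq:rate2}, fix $\alpha>0$. Use $K=4$ if $r^2\ge80/\alpha$, and
$K=B\le r<(80/\alpha)^{1/2}$ otherwise. In both cases the bound holds with
probability at least $1-\alpha$ and a constant depending only on $\alpha$.
Finally, $\sum_{l\le r}w_{lj}^2\ge kw_{rj}^2/(2p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loewner}}
\begin{proof}
If $s\le m$, all $O_{bt}$ vanish and Lemma~\ref{lem:over} gives
$\cs_s\subseteq\cs_\dc$. Let $m<s\le r$ and $a=s/r$. We use two standard facts.
Multivariate hypergeometric counts $X_u$ are negatively associated, so
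$\Exp\prod_uf_u(X_u)\le\prod_u\Exp f_u(X_u)$ for nonnegative nondecreasing $f_u$
\citep{JP1983}. The expectation of a convex function of a sample sum is no larger
under sampling without replacement than under sampling with replacement
\citep[Theorem 4]{Hoeffding1963}.

Fix $i\in A_t$ and condition on its block being $b$. The other $n-1$ rows of the
block are a simple random sample from $N-1$ rows, so
$c_{b1},\dots,c_{b,t-1},c_{bt}-1$ are multivariate hypergeometric counts. Each of
them, say $X$, is distributed as the number of marked items in at most $s$ draws
without replacement from a population with marked fraction
$(n-1)/(N-1)\le1/B$. Define $\tau\ge0$ by $e^\tau=(B-1)/(aB-1)$. Then
\begin{equation*}
  \Exp e^{\tau(X-m)}\le e^{-\tau m}\left(1+\frac{e^\tau-1}{B}\right)^s
  =\left(\frac{aB-1}{B-1}\right)^m\left(\frac{aB-a}{aB-1}\right)^{aBm}=q.
\end{equation*}
By Lemma~\ref{lem:over}, Markov's inequality, negative association and
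$e^{\tau x_+}\le1+e^{\tau x}$,
\begin{equation*}
  \Prb(i\notin\cs_\dc)\le
  \Exp\Big\{e^{\tau(c_{bt}-1-m)}\prod_{u<t}e^{\tau(c_{bu}-m)_+}\Big\}
  \le q(1+q)^{t-1}.
\end{equation*}

For $i\in\cs_s$, let $h_i=\x_i\tp\M_s^+\x_i$, where $\M_s^+$ is the
Moore--Penrose inverse. Then $\sum_{i\in\cs_s}h_i\le p+1$. Since $\x_i$ is in the
range of $\M_s$, the Cauchy--Schwarz inequality gives
$\x_i\x_i\tp\preceq h_i\M_s$. Therefore
\begin{equation*}
  \M_\dc\succeq\M_s-\sum_{i\in\cs_s\setminus\cs_\dc}\x_i\x_i\tp
  \succeq\Big(1-\sum_{i\in\cs_s\setminus\cs_\dc}h_i\Big)\M_s.
\end{equation*}
The last sum has expectation at most $(p+1)q(1+q)^{2p-1}$, and Markov's
inequality gives \eqref{eq:loewner}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equal}}
\begin{proof}
{\it Upper bound.} For every row put $h_i=\x_i\tp\M_r^{-1}\x_i$. Then
$\Delta\le\sum_{i\in\cs_r\triangle\cs_\dc}h_i$. Let $\bar z_j$ and $Q_j$ be the
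mean and the centered sum of squares of covariate $j$ over $\cs_r$. Block
inversion of $\M_r$ gives
\begin{equation*}
  h_i\le\frac1k+\frac1\lambda\sum_{j=1}^p\frac{(z_{ij}-\bar z_j)^2}{Q_j}.
\end{equation*}
Let $T\subseteq\cs_r$ consist of the rows that are among the first
$\lceil r/2\rceil$ in some order. If $i\notin T$, then for each $j$ at least
$r/2$ rows of $\cs_r$ are at least as far from $\bar z_j$ as row $i$ is. Thus
$(z_{ij}-\bar z_j)^2\le2Q_j/r$ and, as $\lambda\le1$, $h_i\le5p^2/(\lambda k)$.

Apply Lemma~\ref{lem:over} with $s=r$. Each $c_{bt}$ has mean $m$ and variance at
most $m$, so $\Exp(c_{bt}-m)_+\le\sqrt m/2$. Since $|\cs_r|=|\cs_\dc|$,
\begin{equation*}
  \Exp|\cs_r\triangle\cs_\dc|\le2\cdot2pB\cdot\sqrt m/2=k/\sqrt m.
\end{equation*}
The rows outside $T$ therefore contribute at most $5p^2/(\lambda\sqrt m)$ to
$\Exp\Delta$.

A row of $T$ has at most $r/2$ predecessors in some order, and it is missed only
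if at least $m$ of them share its block. The number that do so has mean and
variance at most $m/2$. By the Markov and Chebyshev inequalities, the row is
missed with probability at most $\min(1/2,2/m)\le m^{-1/2}$. As
$\sum_{i\in T}h_i\le p+1\le2p^2/\lambda$, \eqref{eq:equal} follows.

{\it Lower bound.} Let $d=p/2$, $g=\lfloor r/\sqrt m\rfloor$ and
$\bm f=\e_{d+1}+\dots+\e_p$. For each $j\le d$ and $\omega=\pm1$, take $r-g$
copies of $2\omega\e_j$ and $g$ copies of the special row
$\omega\e_j+(-1)^j\bm f$. Add $N'$ copies of each of $\pm2\e_l$, $l>d$, and pad
with $N'$ zero rows at each end, where $N'$ is a large multiple of $B$.

The set $\cs_r$ consists of all rows listed for $j\le d$ and $r$ copies of each
$\pm2\e_l$. Since $d$ is even, all covariates have mean zero on $\cs_r$. Each of
the first $d$ is orthogonal to all the others, and the last $d$ have Gram matrix
$8r\bm I+2dg\bm1\bm1\tp$. As $2dg\le r$, we get $\lambda=8r/(8r+2dg)\ge8/9$.

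With probability tending to one as $N'\to\infty$, the padding property holds and
each block has at least $m$ copies of each $\pm2\e_l$. On this event the last $p$
steps take only such copies, and a special row is missed whenever its block
contains at least $m$ copies of the corresponding $2\omega\e_j$. The probability
of the latter tends to $\Prb\{\Bin(r-g,1/B)\ge m\}$. This binomial variable has
mean at least $m-\sqrt m$ and variance at least $(m-\sqrt m)/2$. A standard
normal variable exceeds $\sqrt2$ with probability above $0.078$, so by the
Berry--Esseen theorem the limit exceeds $0.07$ for $m\ge m_0$, uniformly in $B$.

Let $X$ be the number of missed special rows on the above event, and zero off it.
For large $N'$, $\Exp X\ge2dg/15$. With $\bc=(0,\bm f\tp)\tp$, we have
$\bc\tp\M_r\bc=8rd+2d^3g$ and, on the event, $\bc\tp(\M_r-\M_\dc)\bc=d^2X$. Using
$g\ge r/(2\sqrt m)$,
\begin{equation*}
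  \Exp\Delta\ge\frac1{15}\cdot\frac{d^2g}{4r+d^2g}
  \ge\frac1{15}\cdot\frac{p^2}{32\sqrt m+p^2}
  \ge\frac{\min(1,p^2/\sqrt m)}{500}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
(a) Terms of the sequence with $s\le m$ are covered by the first statement of
Theorem~\ref{thm:loewner}. If infinitely many terms have $s>m$, then
$1/B_0\le a<a^*$, so $\theta$ is finite and $I_{B_0}(a)>\theta$. Since
$2pm=k/B\to\infty$ and $\log(2p)=O(m)$, we have $m\to\infty$. Along these terms,
\begin{equation*}
  2pq=\exp[-m\{I_{B_0}(a)-\theta+o(1)\}]\to0,
\end{equation*}
and \eqref{eq:loewner} proves the claim.

(b) Now $a^*<a<1$, so $\theta>0$, $a>1/B_0$ and $I_{B_0}(a)<\theta$. It follows
that $m=O\{\log(2p)\}$, that $p\to\infty$, and that eventually $m<s<r$.

{\it Probability of overflow.} Let $\pi=\Prb\{\Bin(s,1/B)>m\}$. Direct
calculation gives
\begin{equation*}
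  \Prb\{\Bin(s,1/B)=m\}=q\,\Prb\{\Bin(s,m/s)=m\}.
\end{equation*}
The distribution $\Bin(s,m/s)$ has mean and mode $m$ and variance at most $m$. By
Chebyshev's inequality it puts mass at least $3/4$ on at most $5\sqrt m$
integers, so its mass at $m$ is at least $1/(7\sqrt m)$. The ratio of the masses
of $\Bin(s,1/B)$ at $m+1$ and at $m$ is
\begin{equation*}
  \frac{s-m}{(m+1)(B-1)}\ge\frac12\Big(\frac sr-\frac1B\Big),
\end{equation*}
which is bounded away from zero. Also $q=p^{-I_{B_0}(a)/\theta+o(1)}$. Hence
$\pi\ge p^{-1+3\kappa}$ eventually, for some fixed $\kappa\in(0,1/3)$. Put
\begin{equation*}
  K=2\lceil p^\kappa\rceil,\qquad D=\lfloor(p-1-K)/(2K)\rfloor.
\end{equation*}
Then $D\pi$ is at least of order $p^{2\kappa}$, so $m=o(D\pi)$ and $K=o(D\pi)$.

{\it The covariates.} Let $J=\{p-K,\dots,p-1\}$. Divide the first $2KD$
covariates into $2K$ classes of size $D$, labelled by $(v,\xi)$ with $v\in J$ and
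$\xi=\pm1$. For each $j<p$ and $\omega=\pm1$, let group $(j,\omega)$ consist of
$s$ copies of
\begin{equation*}
\begin{cases}
  \omega\e_j+2\xi\e_v, & j\text{ in class }(v,\xi),\\
  \omega\e_j, & 2KD<j<p-K,\\
  \omega\e_j+(-1)^j\e_p, & j\in J.
\end{cases}
\end{equation*}
Pad with zero rows. Take $N'$ so large that the padding property fails with
probability at most $1/p$, and the labels of the nonzero rows are within $1/p$ in
total variation of independent uniform labels. We call the step for the tail of
covariate $j$ with sign $\omega$ step $(j,\omega)$.

On the full data, with quota $s$ or $r$, induction on the steps shows that step
$(j,\omega)$, $j<p$, takes all of group $(j,\omega)$ and no other nonzero row.
Summing over the signs, and using that $K$ is even, we see that the covariates are
centered and orthogonal on $\cs_s$ and on $\cs_r$. Thus $\R_s=\R_r=\bm I$ and
$V_p(\M_s)=\sigma^2/(2Ks)$.

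{\it The run on the blocks.} Under the padding property, the rows of group
$(j,\omega)$, with $j$ in class $(v,\xi)$, can be taken only at steps
$(j,\omega)$ and $(v,\xi)$. If block $b$ contains more than $m$ of them, at least
one survives until step $(v,\xi)$. There it precedes every row with
$z_{ip}\ne0$. Call $(b,v,\xi)$ exceptional if fewer than $m$ of the $2D$ groups
from class $(v,\xi)$ have more than $m$ rows in block $b$. If the triple is not
exceptional, step $(v,\xi)$ in block $b$ takes no row with $z_{ip}\ne0$.

Rows with $z_{ip}\ne0$ are therefore taken only at exceptional triples and at the
last two steps of each block. If $X$ is the number of exceptional triples, then
\begin{equation*}
  \sum_{i\in\cs_\dc}z_{ip}^2\le2r+mX.
\end{equation*}
Under independent labels, a triple is exceptional with probability
$\Prb\{\Bin(2D,\pi)<m\}$. By Chebyshev's inequality this is at most $2/(D\pi)$
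once $m\le D\pi$. There are $2KB$ triples, so under these labels
$\Exp(mX)\le4rK/(D\pi)=o(r)$. By the choice of $N'$, the sum is at most $3r$ with
probability tending to one under the actual partition. On that event
$\phi_p(\M_\dc)\le3r$, and
\begin{equation*}
  \frac{V_p(\M_\dc)}{V_p(\M_s)}\ge\frac{2Ks}{3r}\to\infty.
\end{equation*}

Finally, $a^*=1$ if and only if $\theta=0$, and $\log(2p)/m=2pB\log(2p)/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gamma}}
\begin{proof}
Let $v_0=r/N=m/n$ and $\tx_i=\D(v_0)^{-1}\x_i$, and let $U_{it}$ be the value of
$U_t$ for row $i$. Almost surely, order $t$ is the order of increasing $U_{it}$.
We condition on the partition, so the blocks are independent samples. Below, $C$
denotes a constant that does not depend on $N$.

{\it Step 1: small sets are negligible.} Choose $\kappa>2$ with
$\kappa\gamma_j<1$ for all $j$. By (C1) and Karamata's theorem
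\citep[Theorem B.1.5]{dHF2006}, for $j\ge1$,
\begin{equation}\label{eq:kar}
  \Exp\big[|\tilde x_{ij}|^\kappa1\{|\tilde x_{ij}|>1\}\big]
  =\int_0^{v_0}\Big\{\frac{d_j(v)}{d_j(v_0)}\Big\}^\kappa dv
  \sim\frac{v_0}{1-\kappa\gamma_j}.
\end{equation}
Thus $\Xi=\sum_{i,j}|\tilde x_{ij}|^\kappa1\{|\tilde x_{ij}|>1\}$ has mean
$O(r)$, and every set $A$ of rows satisfies
\begin{equation}\label{eq:mom}
  \sum_{i\in A}\|\tx_i\|^\kappa\le C(|A|+\Xi).
\end{equation}
By H\"older's inequality, $\sum_{i\in A}\|\tx_i\|^2=o_P(r)$ for every random set
$A$ of size $o_P(r)$.

{\it Step 2: the original algorithm.} Let $A'_t=\{i:U_{it}\le v_0\}$. Its size is
$r+o_P(r)$, so it differs from the first $r$ rows in order $t$ by $o_P(r)$ rows.
By (C2), $|A'_t\cap A'_{t'}|=o_P(r)$ for $t\ne t'$. The set $\cs_r$ has $2pr$
rows and contains the first $r$ rows in each order, so it differs from
$\bigcup_tA'_t$ by $o_P(r)$ rows. Step 1 gives
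\begin{equation}\label{eq:sum}
  \frac1r\sum_{i\in\cs_r}\tx_i\tx_i\tp
  =\frac1r\sum_{t=1}^{2p}\sum_{i\in A'_t}\tx_i\tx_i\tp+o_P(1).
\end{equation}
The first term on the right has mean $\bH(v_0)$. By \eqref{eq:mom}, the part of
it with $\|\tx_i\|>L$ has expected norm at most $CL^{2-\kappa}$. Each entry of
the remaining part has variance at most $CL^4/r$. Letting $r\to\infty$ and then
$L\to\infty$ shows that \eqref{eq:sum} converges in probability to $\bH$. This
step does not require $m$ to be fixed.

{\it Step 3: the divided algorithm.} Fix $m$, and let $A''_t$ be the set of the
$r$ rows that are among the first $m$ of their block in order $t$. Row $i$
belongs to $A''_t$ exactly when $U_{it}$ is below the $m$-th smallest of the
other $n-1$ values in its block. This threshold is independent of $\z_i$ and has
the distribution of $W\sim\mathrm{Beta}(m,n-m)$. The variable $G_n=W/v_0$
satisfies $\Exp G_n^2\le2$ and converges in distribution to $G$, the mean of $m$
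independent standard exponential variables. For $t\ne t'$ and fixed $L>0$,
\begin{equation*}
  \Exp|A''_t\cap A''_{t'}|
  \le N\Prb(U_t\le Lv_0,\,U_{t'}\le Lv_0)+2r\Exp(G_n-L)_+
  \le o(r)+4r/L.
\end{equation*}
So these intersections have size $o_P(r)$. As $\cs_\dc$ contains every $A''_t$
and has $2pr$ rows, \eqref{eq:sum} holds with $\cs_\dc$ and $A''_t$ in place of
$\cs_r$ and $A'_t$. The truncation argument applies again, since the $B$ blocks
are independent and each contributes $2pm$ terms. Hence
$r^{-1}\sum_{i\in\cs_\dc}\tx_i\tx_i\tp=\Exp\bm K_n+o_P(1)$, where, with $W$
independent of $\z_1$ and $\bm\Lambda_n=\D(W)\D(v_0)^{-1}$,
\begin{equation*}
  \bm K_n=\frac1{v_0}\sum_{t=1}^{2p}
  \Exp\big[\tx_1\tx_1\tp1\{U_{1t}\le W\}\mid W\big]
  =G_n\bm\Lambda_n\bH(W)\bm\Lambda_n.
\end{equation*}
The first expression and \eqref{eq:kar} give $\|\bm K_n\|\le C(1+G_n)$, so
$\bm K_n$ is uniformly integrable. The convergence in (C1) is locally uniform in
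$u$ by monotonicity. The second expression and (C3) therefore show that $\bm K_n$
converges in distribution to $\bm\Lambda\bH\bm\Lambda$, where
$\bm\Lambda=\mathrm{diag}(G^{1/2-\gamma_0},\dots,G^{1/2-\gamma_p})$. Since
$\Exp G^\rho=\psi_m(\rho)$,
\begin{equation*}
  \Exp\bm K_n\to\Exp(\bm\Lambda\bH\bm\Lambda)=\bH_m,
\end{equation*}
which is positive definite. The scaling by $r$ and $\D(v_0)$ cancels in the
variance ratio, so Steps 2 and 3 prove the convergence in \eqref{eq:gamma}.

{\it Step 4: bounds on the limit.} The limit is $\phi_j(\bH_m)/\phi_j(\bH)$. The
function $\phi_j$ is a minimum of linear functions, so
\begin{equation*}
  \phi_j(\bH_m)\ge\Exp\phi_j(\bm\Lambda\bH\bm\Lambda)
  =\Exp(G^{1-2\gamma_j})\,\phi_j(\bH)=\psi_m(1-2\gamma_j)\,\phi_j(\bH),
\end{equation*}
with equality if $\bH$ is diagonal. For $0<\rho\le1$, concavity of $x^\rho$ and
the representation of $G$ as a mean of exponential variables give
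$\psi_m(\rho)\ge\psi_1(\rho)=\Gamma(1+\rho)$. This completes \eqref{eq:gamma}. If
all $\gamma_j$ vanish, then $\bH_m=\bH$.

If $m\to\infty$, Step 2 shows that $\R_r$ converges in probability to a positive
definite matrix. Theorem~\ref{thm:equal}, applied conditionally on $\cz$, then
shows that the variance ratio tends to one. For an arbitrary sequence of $B$,
every subsequence has a further subsequence on which $m$ is constant or tends to
infinity. The remaining claims follow.
\end{proof}

\end{document}
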